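\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\mcs}{\mathcal S}
\newcommand{\mca}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Exact Approximability Threshold of\\ Robust Constrained Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust constrained reinforcement learning asks for a stationary policy that minimizes one worst-case cost and keeps $m$ other worst-case costs within their budgets. We determine how well this can be done in polynomial time. Let the objective exceed its optimum by a factor $\alpha_0$, and let the $i$-th cost exceed its budget by a factor $\alpha_i$. If $\sum_{i=0}^m 1/\alpha_i<1$, a few unconstrained robust MDP solves suffice. If $\sum_{i=0}^m 1/\alpha_i>1$, the problem is NP-hard. The lower bound holds for every $m\ge1$ with a fixed discount factor. It covers $\delta$-contamination and total variation sets of every sufficiently small radius, and KL and $\chi^2$ sets of every radius. The same inequality describes exactly what stationary policies lose against policies with memory. For KL and $\chi^2$ sets and one constraint, we also show that it is NP-hard to tell a zero duality gap from a gap of almost the whole range of values.
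\end{abstract}

\section{Introduction}

A policy trained in a simulator often has to respect limits on energy, wear or risk in an environment that differs from the simulator. Robust constrained reinforcement learning (RL) models this by evaluating the objective and each constraint at its own worst case over an uncertainty set. Wang, Miao and Zou \cite{wmz} studied the problem for stationary policies and $(s,a)$-rectangular sets. Constrained MDPs and robust MDPs can each be solved to global optimality, and those authors report having expected the same here, together with a zero duality gap. They showed that the usual convexity argument fails, and proved convergence to stationary points of the Lagrangian. They left open what global guarantee is possible.

It has since been shown that the duality gap can be positive \cite{ma} and that the general problem is NP-hard \cite{kit26}. These results do not say how close to optimal an efficient algorithm can get. They also do not settle the complexity of the most common case, a single constraint with a standard uncertainty set.

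We answer both questions. Write the reward and the utilities as nonnegative costs, and allow the $i$-th cost to be exceeded by a factor $\alpha_i$, where $i=0$ is the objective. The boundary between polynomial time and NP-hardness is
\begin{equation}\label{eq:threshold}
\frac1{\alpha_0}+\frac1{\alpha_1}+\dots+\frac1{\alpha_m}=1 .
\end{equation}
With one constraint, overspending the budget by a fraction $x$ costs a factor $1+1/x$ in the objective. A common factor for all costs must be $m+1$. Without uncertainty, linear programming achieves factor $1$ throughout. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We prove NP-hardness everywhere beyond \eqref{eq:threshold}, for the $\delta$-contamination model of \cite{wmz} and for the usual divergence balls (Theorem~\ref{thm:hard}). A classical scalarization attains the boundary (Theorem~\ref{thm:alg}). So, unless $\mathrm P=\mathrm{NP}$, no polynomial-time method has a better worst-case guarantee than unconstrained robust RL on a weighted sum of the costs.
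\item The main obstacle to the lower bound is randomization, which lets a policy spread its cost evenly over the criteria. Under contamination, nature can do no more than restart the process. We overcome this with a geometric fact (Lemma~\ref{lem:geo}): if the cost sets of a policy are closed under adding costs and under merging, then they are almost nested. This forces all $m+1$ budgets onto a single criterion.
\item The Lagrangian minimization inside primal-dual methods has approximation ratio exactly $m+1$. Time-dependent policies and lotteries over policies do not move the threshold. With no complexity assumption, \eqref{eq:threshold} also gives the exact price of stationarity (Corollaries~\ref{cor:dual} and~\ref{cor:price}).
\item For KL, $\chi^2$ and similar sets, we show that it is NP-hard to obtain any fixed fraction of both the optimal reward and the required utility. It is also NP-hard to tell a zero duality gap from an almost maximal one (Theorem~\ref{thm:gap}).
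\end{itemize}

We next review related work.

\textbf{Robust constrained RL.} Early algorithms \cite{russel,mankowitz} were heuristic. After \cite{wmz}, Ma et al.\ \cite{ma} gave an instance without strong duality, and Zhang et al.\ \cite{zhang} restored duality by using mixtures of policies. A global guarantee for an epigraph method \cite{kit25} was withdrawn in an erratum. The closest result to ours is due to Kitamura et al.\ \cite[Proposition 3.7]{kit26}. They prove NP-hardness of feasibility, with an additive gap of $\gamma^2/(2(2-\gamma))$ on a value range of $1/(1-\gamma)$. Their statement uses finite uncertainty sets built for the reduction and does not fix the number of constraints. Ganguly and Ghosh \cite{gg} showed that Markov policies can be strictly suboptimal. Corollary~\ref{cor:price} determines by how much.

\textbf{Constrained RL.} Constrained MDPs are linear programs \cite{altman}, but are NP-hard over deterministic policies \cite{feinberg}. Our lower bounds allow randomized policies. Gan and Mandal \cite{gm} impose constraints on subprocesses and prove NP-hardness for stationary policies with some constant gap. Proposition~\ref{prop:net} also constrains a stationary policy from many starting states, and gives the exact gap for that problem.

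\textbf{Robust RL under model uncertainty.} Rectangular robust MDPs are solved by dynamic programming \cite{iyengar,nilim}, and model-free solvers exist, for example for contamination \cite{wz}. The hardness results of \cite{wkr} rely on non-rectangular sets. All our sets are $(s,a)$-rectangular.

\textbf{Approximation algorithms.} The idea of Theorem~\ref{thm:alg} is old. Summing $k$ scenarios gives a $k$-approximation for min-max problems \cite{abv}, and parametric search gives the $(1+x,1+1/x)$ trade-off in bicriteria network design \cite{marathe}. What is new is that it cannot be improved here. Our reduction starts from the hardness of approximate hypergraph coloring \cite{ghs,drs}.

\section{Preliminaries}

\textbf{Robust MDP.} Let $\mcs$ and $\mca$ be finite state and action spaces, $\gamma\in(0,1)$ a discount factor and $\rho$ an initial distribution. The uncertainty set is $\mathcal P=\bigotimes_{s,a}\mathcal P^a_s$, where each $\mathcal P^a_s$ is a compact set of distributions on $\mcs$. As in \cite{wmz}, nature chooses a sequence $\kappa=(\mathsf P_0,\mathsf P_1,\dots)$ of kernels in $\mathcal P$. The robust value of a cost $\ell:\mcs\times\mca\to\R_+$ under a policy $\pi$ is
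\[
V^\pi_\ell=\sup_\kappa\ \mathbb E_{\pi,\kappa}\Big[\sum_{t\ge0}\gamma^t\ell(S_t,A_t)\ \Big|\ S_0\sim\rho\Big].
\]
We write $\Pi\subseteq\Pi_M\subseteq\Pi_H$ for the stationary, Markov (time-dependent) and history-dependent policies. All three classes allow randomization. For a single cost, some deterministic stationary policy minimizes $V_\ell^\pi$ over $\Pi_H$, and robust value iteration converges geometrically \cite{iyengar,nilim}.

\textbf{Uncertainty models.} A \emph{model} assigns to each distribution $p$ on a finite state space a compact set $\mathcal U(p)\ni p$. An instance lists nominal rows $p_s^a$, and $\mathcal P_s^a=\mathcal U(p_s^a)$. We consider two kinds.
\begin{itemize}[leftmargin=*]
\item A model is of \emph{$\delta$-contamination type} if $\mathcal U(p)=\{q:q(s)\ge1-\delta\}$ whenever $p$ is the point mass at $s$. Examples are the $\delta$-contamination set $\{(1-\delta)p+\delta q\}$ and the total variation ball of radius $\delta$. Hellinger and reverse KL balls are also of this type, with $\delta\to0$ as the radius tends to $0$.
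\item A model is \emph{support-preserving} if it has two properties. First, every $q\in\mathcal U(p)$ vanishes outside the support of $p$. Second, there is $\nu>0$ such that $\mathcal U(p)$ contains $(\frac12+\nu,\frac12-\nu)$ and $(\frac12-\nu,\frac12+\nu)$ whenever $p$ is uniform on two states. Examples are KL and $\chi^2$ balls of any positive radius, and norm balls restricted to the nominal support.
\end{itemize}
Statements about running time assume that $\max_{q\in\mathcal U(p)}q^\top v$ can be computed to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$. Vector inequalities are coordinatewise. We write $\one$ for the all-ones vector and $\one_i$ for the $i$-th unit vector.

\section{Robust Constrained RL}

Let $c_0,\dots,c_m:\mcs\times\mca\to[0,1]$ be costs and $b_1,\dots,b_m>0$ budgets. Put $V_i^\pi=V^\pi_{c_i}$ and $n=m+1$. The problem is
\begin{equation}\label{eq:problem}
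\OPT=\min_{\pi\in\Pi}V_0^\pi\quad\text{s.t.}\quad V_i^\pi\le b_i,\quad 1\le i\le m .
\end{equation}
This is the problem of \cite{wmz} with reward $1-c_0$ and utilities $1-c_i$. Fix rational factors $\alpha_0,\dots,\alpha_m\ge1$. An \emph{$\alpha$-approximation algorithm} receives a feasible instance and a tolerance $\epsilon>0$. It returns $\pi\in\Pi$ with $V_0^\pi\le\alpha_0\OPT+\epsilon$ and $V_i^\pi\le\alpha_ib_i$ for $1\le i\le m$.

A weighted sum of robust values is not the robust value of the weighted cost. The two are nevertheless comparable. For $\ell=\sum_i\lambda_ic_i$ with $\lambda\ge0$ and any $\pi\in\Pi_H$,
\begin{equation}\label{eq:sandwich}
\max_i\lambda_iV_i^\pi\ \le\ V_\ell^\pi\ \le\ \sum_i\lambda_iV_i^\pi .
\end{equation}
The first inequality holds because costs are nonnegative, and the second because a supremum is subadditive. Algorithm~\ref{alg} applies this to
\[
\ell_z=\frac{c_0}{\alpha_0z}+\sum_{i=1}^m\frac{c_i}{\alpha_ib_i},
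\]
where $z$ is a guess for the optimum. It calls an unconstrained solver $\textsc{Solve}(\ell)$ that returns $\pi\in\Pi$ and a number $v$ with $V_\ell^\pi\le v\le\min_{\pi'}V_\ell^{\pi'}+\epsilon$. The solver may be model-based or model-free.

\begin{algorithm}[ht]
\caption{Bisection on a combined cost}\label{alg}
\begin{algorithmic}
\STATE $z_-\leftarrow0$,\quad $z_+\leftarrow1/(1-\gamma)$,\quad $(\hat\pi,v)\leftarrow\textsc{Solve}(\ell_{z_+})$
\WHILE{$z_+-z_->\epsilon$}
\STATE $z\leftarrow(z_-+z_+)/2$,\quad $(\pi,v)\leftarrow\textsc{Solve}(\ell_z)$
\STATE \textbf{if} $v\le1+\epsilon$ \textbf{then} $(z_+,\hat\pi)\leftarrow(z,\pi)$ \textbf{else} $z_-\leftarrow z$
\ENDWHILE
\STATE \textbf{Output:} $\hat\pi$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $\sum_{i=0}^m1/\alpha_i\le1$, and let $\pi^*\in\Pi_H$ satisfy the constraints of \eqref{eq:problem}. Algorithm~\ref{alg} makes $\mathcal O(\log\frac1{(1-\gamma)\epsilon})$ solver calls, and its output satisfies
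\[
V_0^{\hat\pi}\le(1+\epsilon)\alpha_0(V_0^{\pi^*}+\epsilon),\qquad V_i^{\hat\pi}\le(1+\epsilon)\alpha_ib_i\quad(1\le i\le m).
\]
\end{theorem}

Our main theorem shows that this guarantee is the best possible.

\begin{theorem}\label{thm:hard}
For all $m\ge1$ and $\epsilon\in(0,1)$ there is $\delta_0>0$ with the following property. Fix a model that is support-preserving, or of $\delta$-contamination type with $0<\delta\le\delta_0$. Fix any $\gamma$ sufficiently close to $1$. Then there are a constant $b>0$ and a polynomial-time map from 3-CNF formulas $\varphi$ to robust MDPs with four actions and costs $c_0,\dots,c_m$ such that:
\begin{enumerate}[label=(\alph*),nosep]
\item if $\varphi$ is satisfiable, some deterministic $\pi\in\Pi$ has $V_i^\pi\le b$ for all $i$;
\item if $\varphi$ is unsatisfiable, every $\pi\in\Pi_M$ has $\sum_{i=0}^m b/V_i^\pi\le1+\epsilon$;
\item in both cases, some deterministic policy with one bit of memory has $V_i^\pi\le b$ for all $i$.
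\end{enumerate}
\end{theorem}

The negative statements in the next three corollaries hold for each model in Theorem~\ref{thm:hard}. The bounds on $\delta$ and $\gamma$ depend on the approximation factors, and not on the size of the instance.

\begin{corollary}\label{cor:main}
If $\sum_i1/\alpha_i<1$, there is an $\alpha$-approximation algorithm that runs in time polynomial in the input length, $1/(1-\gamma)$ and $\log(1/\epsilon)$. If $\sum_i1/\alpha_i>1$, there is none unless $\mathrm P=\mathrm{NP}$. This remains true when $\gamma$ and $\epsilon$ are fixed and Slater's condition holds with a constant margin.
\end{corollary}

In particular, an efficient algorithm that satisfies a single constraint exactly cannot approximate the objective within any constant factor. The next result concerns the inner problem of the Lagrangian dual, on which the algorithm of \cite{wmz} operates.

\begin{corollary}\label{cor:dual}
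The problem $\min_{\pi\in\Pi}\sum_i\lambda_iV_i^\pi$, with $\lambda\ge0$, is solved within a factor $m+1$ by an optimal policy for the combined cost $\sum_i\lambda_ic_i$. Any smaller constant factor is NP-hard.
\end{corollary}

By Jensen's inequality, Theorem~\ref{thm:hard}(b) also holds when each $V_i^\pi$ is replaced by its mean under a lottery over Markov policies. So convexifying the problem in this way leaves the threshold unchanged.

\begin{corollary}\label{cor:price}
Consider the statement: ``whenever some $\pi^*\in\Pi_H$ has $V_i^{\pi^*}\le b_i$ for positive $b_0,\dots,b_m$, some $\pi\in\Pi$ has $V_i^\pi\le\alpha_ib_i$ for all $i$.'' It holds for all instances if and only if $\sum_i1/\alpha_i\le1$.
\end{corollary}

\textbf{A problem without uncertainty.} We derive Theorem~\ref{thm:hard} from a statement about deterministic MDPs. A \emph{network} of height $H$ has nodes in layers $0,\dots,H$. Layer $0$ is a single sink, and the nodes of layer $H$ are the \emph{sources}. Each node of layer $h\ge1$ has four actions, possibly repeated. An action has a cost vector in $[0,1]^n$ and leads to one node of layer $h-1$. For a stationary policy $\pi$, let $U^\pi(s)\in\R_+^n$ be the expected undiscounted cost from $s$ to the sink.

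\begin{prop}\label{prop:net}
For all $n\ge2$ and $\epsilon\in(0,1)$ there are constants $H$ and $\theta>0$, and a polynomial-time map from 3-CNF formulas $\varphi$ to networks of height $H$, such that:
\begin{enumerate}[label=(\alph*),nosep]
\item if $\varphi$ is satisfiable, some deterministic stationary policy has cost at most $\one$ from every node;
\item if $\varphi$ is unsatisfiable, $\pi$ is stationary, and fewer than a $\theta$ fraction of the sources $s$ violate $U^\pi(s)\le M$, then $M\ge\one$ and $\sum_i1/M_i\le1+\epsilon$;
\item in both cases, some deterministic policy with one bit of memory has cost at most $\one$ from every node, whatever the initial bit.
\end{enumerate}
\end{prop}

The proof has two ingredients. The first is a form of the hardness of hypergraph coloring, due to Guruswami, H\aa stad and Sudan \cite{ghs}. We include a short proof of the exact form we need.

\begin{lemma}\label{lem:color}
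For every $C\ge2$ there are $\theta_0>0$ and a polynomial-time map from 3-CNF formulas $\varphi$ to pairs $(W,E)$, where $E$ is a nonempty list of 4-tuples of vertices in $W$, with the following properties. If $\varphi$ is satisfiable, some 2-coloring of $W$ leaves no tuple monochromatic. Otherwise, every $C$-coloring leaves at least a $\theta_0$ fraction of the tuples monochromatic.
\end{lemma}

We use it to \emph{merge} two nodes $s_0$ and $s_1$. For each vertex, add a switch that chooses between $s_0$ and $s_1$. For each tuple, add two nodes that choose among its four switches. With a proper 2-coloring, the first of these nodes can reach $s_0$ and the second can reach $s_1$, so nothing is lost. In the unsatisfiable case, some tuple has four switches with almost the same probabilities. Its two nodes then have almost the same cost vector, on the segment between $U^\pi(s_0)$ and $U^\pi(s_1)$.

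The policy chooses the point on the segment, so a single merge does limited damage. The second ingredient says that repeated merges cause the largest possible loss. Think of $Y_d(x)$ as the actual cost vectors, after $d$ rounds, of the nodes whose intended cost is $x$.

\begin{lemma}\label{lem:geo}
Given $n\ge2$ and $\epsilon\in(0,1)$, put
\begin{gather*}
T=\lceil(2n+1)/\epsilon\rceil,\qquad N=T(T+1)(4T+9),\qquad \eta=N^{-2},\\
X=\{0,\eta,2\eta,\dots,1\}^n,\qquad D=2+n^2(N+1)|X|T/\eta .
\end{gather*}
Let $Y_d(x)\subseteq\R_+^n$, for $1\le d\le D$ and $x\in X$, be nonempty finite sets. Suppose that for all $d<D$ and $x,y\in X$:
\begin{enumerate}[label=(\roman*),nosep]
\item if $x\le y$, then $Y_d(x)+(y-x)\subseteq Y_{d+1}(y)$;
\item for all $u\in Y_d(x)$ and $u'\in Y_d(y)$, some point of the segment $[u,u']$ is within $\ell_\infty$-distance $\eta$ of both $Y_{d+1}(x)$ and $Y_{d+1}(y)$.
\end{enumerate}
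If $u\le M$ for all $u\in\bigcup_xY_D(x)$, then $M\ge\one$ and $\sum_i1/M_i\le1+\epsilon$.
\end{lemma}

The proof runs as follows. The support functions of the sets are bounded and increase with $d$, so at some round they barely move. At that round, (ii) makes the minimum of any two support functions almost convex. Hence, if one set reaches further than another in one direction, a tiny translation makes it reach further in the other directions too. It follows that spending budget on one suitable coordinate raises the worst case in all coordinates that still have budget. The last such coordinate ends up carrying all the budgets.

\section{$\delta$-Contamination Uncertainty Set}\label{sec:cont}

Under contamination, the network of Proposition~\ref{prop:net} is itself the hard instance. Make the sink absorbing with zero cost, and start the process there. All nominal rows are point masses, so all models of $\delta$-contamination type give the same robust MDP. The constant in Theorem~\ref{thm:hard} is
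\[
b=\frac{\gamma\delta}{1-\gamma},
\]
the expected discounted number of perturbations.

The instance describes a system that runs at no cost until it is perturbed, and must then recover. Nature chooses where a perturbation lands, and it makes this choice separately for each cost. When $\delta H$ and $(1-\gamma)H$ are small, a recovery is rarely interrupted and barely discounted. Then $V_i^\pi/b$ is at least nearly the largest value of $U_i^\pi$ over the sources. Appendix~\ref{app:hard} gives the details, including the case of time-dependent policies.

The upper bound $\delta_0$ depends only on $m$ and $\epsilon$, and $\delta$ may be arbitrarily small. The best common factor is therefore $1$ at $\delta=0$, and tends to $m+1$ as $\delta$ decreases to $0$.

\section{Support-Preserving Uncertainty Sets}\label{sec:supp}

Under KL or $\chi^2$ uncertainty, nature cannot jump to a chosen source, but it can bias coins. A \emph{selector} amplifies this bias. It has a set of target states and begins by drawing a candidate target. It then runs $R$ rounds. Each round flips an odd number $F$ of nominally fair coins. If most are heads, the candidate is kept. Otherwise a new one is drawn. Either all draws are nominally uniform, or all draws are actions of the agent.

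The state records the round, the candidate, and the numbers of flips and heads so far. After the flips, one step leads to a state that keeps the candidate or to the draw state of that round. One more step begins the next round or, after round $R$, enters the candidate target. A selector thus takes exactly $L=1+R(F+2)$ steps. It incurs no cost or reward, and actions have no effect except at the agent's draws.

\begin{lemma}\label{lem:sel}
Fix a support-preserving model and $\theta,\xi\in(0,1)$. There are constants $R$ and $F$ with the following properties. Under every $\kappa$, the selector ends after $L$ steps at a target that was drawn. Let $G$ be a set of targets, and let $p_k$ be the probability that a draw in round $k$ falls in $G$, under the nominal kernel and a given Markov policy. If $\frac1R\sum_{k=1}^Rp_k\ge\theta$, then some kernel in $\mathcal P$ makes the selector end in $G$ with probability at least $1-\xi$.
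\end{lemma}

Placing a selector in front of the network proves Theorem~\ref{thm:hard} for these models. Selectors also give a strong additive bound, which we state in the reward notation of \cite{wmz}. For a reward $r$ and a utility $c$ with values in $[0,1]$, let
\[
\bar V_r^\pi=(1-\gamma)\inf_\kappa\mathbb E_{\pi,\kappa}\sum_{t\ge0}\gamma^tr(S_t,A_t)\in[0,1],
\]
and define $\bar V_c^\pi$ in the same way.

\begin{theorem}\label{thm:gap}
Fix a support-preserving model, $\epsilon\in(0,1/4)$, and any $\gamma$ sufficiently close to $1$. There are a constant $g\in[1-\epsilon,1]$ and a polynomial-time map from 3-CNF formulas $\varphi$ to robust MDPs with a reward and a utility such that:
\begin{enumerate}[label=(\alph*),nosep]
\item if $\varphi$ is satisfiable, then for each $x\in[0,g]$ some $\pi\in\Pi$ has $(\bar V_r^\pi,\bar V_c^\pi)=(g-x,x)$;
\item if $\varphi$ is unsatisfiable, every $\pi\in\Pi_M$ has $\min\{\bar V_r^\pi,\bar V_c^\pi\}\le\epsilon$;
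\item in both cases, stationary policies attain $(g,0)$ and $(0,g)$, and for each $b\in[0,g]$,
\[
\min_{\lambda\ge0}\max_{\pi\in\Pi}\ \bar V_r^\pi+\lambda(\bar V_c^\pi-b)=g-b .
\]
\end{enumerate}
\end{theorem}

Consider maximizing $\bar V_r^\pi$ subject to $\bar V_c^\pi\ge b$. With $b=1/2$, parts (a) and (b) show that it is NP-hard to obtain any fixed positive fraction of both the optimal reward and the required utility. With $b=2\epsilon$, Slater's condition holds with margin at least $1-3\epsilon$. The duality gap is then zero if $\varphi$ is satisfiable, and at least $1-4\epsilon$ otherwise.

\section{Conclusion}

For stationary policies, the sum $\sum_i1/\alpha_i$ decides which global guarantees robust constrained RL can offer in polynomial time. On one side of the threshold, unconstrained robust RL is enough. On the other side, the problem is NP-hard for one constraint and for standard uncertainty sets. A stronger guarantee must use additional structure or a larger policy class. One bit of memory solves the instances of Theorem~\ref{thm:hard}, while dependence on time and lotteries over policies do not.

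\textbf{Limitations.} These are worst-case results, and the constants in the reductions are very large. The threshold is exact in the limit $\gamma\to1$ and, for contamination, $\delta\to0$. We do not determine the best factors for each fixed pair $(\gamma,\delta)$. Theorem~\ref{thm:gap} is proved only for support-preserving models.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:alg}}

Let $z>0$ and $z\ge V_0^{\pi^*}$. By \eqref{eq:sandwich}, $V_{\ell_z}^{\pi^*}\le\sum_i1/\alpha_i\le1$. A stationary policy is optimal for the single cost $\ell_z$, so the solver returns $v\le1+\epsilon$. This applies to the initial call, and it shows that $z_-\le V_0^{\pi^*}$ throughout. At termination, $z_+\le V_0^{\pi^*}+\epsilon$ and $V_{\ell_{z_+}}^{\hat\pi}\le1+\epsilon$. The first inequality in \eqref{eq:sandwich} now gives the stated bounds. Each call after the first halves $z_+-z_-$. \qed

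\section{Proof of Lemma \ref{lem:color}}

We follow the Kneser graph argument of \cite{drs}; see also \cite{wrochna}. It uses two published results.

\emph{Label cover \cite{almss,raz}.} For every $\zeta>0$ there are finite alphabets $\Sigma,\Sigma'$ and a polynomial-time map from 3-CNF formulas to biregular bipartite multigraphs, in which each edge $f=(y,w)$ carries a map $\phi_f:\Sigma\to\Sigma'$. A labeling $\sigma$ gives left vertices $y$ labels in $\Sigma'$ and right vertices $w$ labels in $\Sigma$. It satisfies $f$ if $\phi_f(\sigma(w))=\sigma(y)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a $\zeta$ fraction.

\emph{Kneser graphs \cite{lovasz}.} For $1\le k\le|\Sigma|/2$, the graph on the $k$-subsets of $\Sigma$ that joins disjoint sets has chromatic number $|\Sigma|-2k+2$.

For $B,B'\subseteq\Sigma$, let $I(B,B')$ be the set of symbols that lie in both or in neither. Every $C$-coloring of the subsets of $\Sigma$ has sets $B,B'$ of the same color with $|I(B,B')|\le C$. If $|\Sigma|\le C$, take $B=B'$. Otherwise take $k=\lceil(|\Sigma|-C)/2\rceil$, so that $|\Sigma|-2k\in\{C-1,C\}$. The Kneser graph then needs more than $C$ colors, and two disjoint $k$-sets share a color.

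Take $\zeta=1/(2C^3)$. Let $W$ consist of all pairs $(w,B)$ with $w$ a right vertex and $B\subseteq\Sigma$. For each ordered pair of edges $f=(y,w)$ and $f'=(y,w')$ with a common left endpoint, allowing $f=f'$, put in $E$ every tuple
\[
\big((w,B_1),(w,B_2),(w',B_3),(w',B_4)\big)\quad\text{with}\quad\phi_f(I(B_1,B_2))\cap\phi_{f'}(I(B_3,B_4))=\emptyset .
\]
Each pair contributes between $1$ and $16^{|\Sigma|}$ tuples.

Suppose that $\sigma$ satisfies all edges. Color $(w,B)$ according to whether $\sigma(w)\in B$. In a monochromatic tuple we would have $\sigma(w)\in I(B_1,B_2)$ and $\sigma(w')\in I(B_3,B_4)$. Then $\sigma(y)$ would lie in both images, which is excluded.

Now suppose that the formula is unsatisfiable, and fix a $C$-coloring. For each $w$, choose $(w,B)$ and $(w,B')$ of a common color $\chi_w$ such that $I_w=I(B,B')$ has at most $C$ elements. Pick a pair $(f,f')$ uniformly. Given $y$, the two edges are independent and identically distributed, so $\chi_w=\chi_{w'}$ with probability at least $1/C$.

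Let $q$ be the probability that $\phi_f(I_w)$ meets $\phi_{f'}(I_{w'})$. Label each $w$ by a uniform element of $I_w$. Independently, label each $y$ by choosing a uniform edge $f'=(y,w')$ and taking the image of a uniform element of $I_{w'}$. Use arbitrary labels when a set is empty. The expected fraction of satisfied edges is at least $q/C^2$, so $q\le C^2\zeta=1/(2C)$. Hence at least a $1/(2C)$ fraction of the pairs contribute a monochromatic tuple. Take $\theta_0=16^{-|\Sigma|}/(2C)$. \qed

\section{Proof of Lemma \ref{lem:geo}}

By (i) with $y=x$, the sets $Y_d(x)$ increase with $d$. So all their points are at most $M$. Since $Y_1(0)+\one\subseteq Y_2(\one)$, we have $M\ge\one$. Suppose for a contradiction that $\sum_i1/M_i>1+\epsilon$. Let
\[
J=\{i:M_i\le T\},\qquad T_i=\lfloor T/M_i\rfloor-1\ge0\quad(i\in J).
\]
We have $T_i\ge T/M_i-2$ for $i\in J$, and $T/M_i<1$ for $i\notin J$. Therefore
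\begin{equation}\label{eq:quota}
\sum_{i\in J}T_i\ \ge\ T\sum_i\frac1{M_i}-2n\ \ge\ T+1 .
\end{equation}
In particular, $J$ is nonempty.

\textbf{Step 1: a round in which little changes.} Let $\Lambda$ be the set of vectors $(1-\frac kN)\one_i+\frac kN\one_j$ with $i,j\in J$ and $0\le k\le N$. For $\lambda\in\Lambda$ put
\[
h_d(x,\lambda)=\max_{u\in Y_d(x)}\lambda^\top u\in[0,T].
\]
This is nondecreasing in $d$. For each pair $(x,\lambda)$, it increases by more than $\eta$ at most $T/\eta$ times. There are at most $n^2(N+1)|X|$ pairs. By the choice of $D$, some $d<D$ satisfies $h_{d+1}\le h_d+\eta$ on all of $X\times\Lambda$. Fix this $d$ and write $h=h_d$. By (i),
\begin{equation}\label{eq:shift}
h(y,\lambda)\ge h(x,\lambda)+\lambda^\top(y-x)-\eta\qquad\text{whenever }x\le y .
\end{equation}

Next let $x,y\in X$ be arbitrary, and put $\psi=\min\{h(x,\cdot),h(y,\cdot)\}$. We claim that
\begin{equation}\label{eq:convex}
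2\psi(\lambda)\le\psi(\lambda^-)+\psi(\lambda^+)+4\eta\qquad\text{whenever }\lambda,\lambda^\pm\in\Lambda\text{ and }2\lambda=\lambda^-+\lambda^+ .
\end{equation}
Apply (ii) to maximizers of $\lambda^\top u$ over $Y_d(x)$ and over $Y_d(y)$, and call the resulting point $w$. It lies between the two maximizers, so $\lambda^\top w\ge\psi(\lambda)$. For each $\mu\in\Lambda$, we have $\mu^\top w\le h_{d+1}(x,\mu)+\eta\le h(x,\mu)+2\eta$, and likewise for $y$. So $\mu^\top w\le\psi(\mu)+2\eta$. Adding this for $\mu=\lambda^-$ and $\mu=\lambda^+$ proves \eqref{eq:convex}.

\textbf{Step 2: an advantage in one direction extends to the others.} Put $\sigma=(4T+7)/N$, a multiple of $\eta$. We claim that for $i,j\in J$ and $x,y\in X$ with $y+\sigma\one\le\one$,
\begin{equation}\label{eq:transfer}
h(y,\one_i)\ge h(x,\one_i)\quad\Longrightarrow\quad h(y+\sigma\one,\one_j)\ge h(x,\one_j).
\end{equation}
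Let $\lambda_k=(1-\frac kN)\one_i+\frac kN\one_j$ and $f_k=h(x,\lambda_k)$. The sequence $f_k$ is convex, being a maximum of affine sequences. For every $x'\in X$, consecutive values of $h(x',\lambda_k)$ differ by at most $T/N$. Define
\[
\Delta_0=2T/N,\qquad\Delta_k=f_{k+1}-2f_k+f_{k-1}\ge0\quad(1\le k<N).
\]
The second differences telescope to $(f_N-f_{N-1})-(f_1-f_0)\le2T/N$. So $\sum_{k<N}\Delta_k\le4T/N$. Define
\[
\sigma_0=0,\qquad\sigma_{k+1}=\sigma_k+\eta\lceil\Delta_k/\eta\rceil+5\eta,\qquad y_k=y+\sigma_k\one .
\]
Then $\sigma_N\le(4T+6)/N\le\sigma-\eta$, so every $y_k$ lies in $X$.

We show by induction that $h(y_k,\lambda_k)\ge f_k$. For $k=0$ this is the hypothesis. Assume it for some $k<N$. Then
\begin{equation}\label{eq:deficit}
h(y_k,\lambda_{k+1})\ge f_{k+1}-\Delta_k-4\eta .
\end{equation}
For $k=0$, this follows from the bound $T/N$ on consecutive differences. For $k\ge1$, apply \eqref{eq:convex} to the pair $x,y_k$. Here $\psi(\lambda_k)=f_k$ and $\psi(\lambda_{k-1})\le f_{k-1}$, so
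\[
h(y_k,\lambda_{k+1})\ge\psi(\lambda_{k+1})\ge2f_k-f_{k-1}-4\eta,
\]
which is \eqref{eq:deficit}. Since $\lambda_{k+1}^\top\one=1$, inequalities \eqref{eq:shift} and \eqref{eq:deficit} give $h(y_{k+1},\lambda_{k+1})\ge f_{k+1}$. This completes the induction. A last use of \eqref{eq:shift}, from $y_N$ to $y+\sigma\one$, proves \eqref{eq:transfer}.

\textbf{Step 3: one coordinate collects all the budgets.} For $i\in J$, let $\omega_i$ be a multiple of $\eta$ with
\[
M_i/T+\eta\le\omega_i\le M_i/T+2\eta .
\]
Fix $i_0\in J$. Starting from $x=0$, we make $T+1$ moves, each of which selects an index. Call $i\in J$ \emph{active} if it has been selected fewer than $T_i$ times. By \eqref{eq:quota}, an active index exists before each move. A move selects an active $i$ that maximizes $h(x+\omega_i\one_i,\one_{i_0})$, and replaces $x$ by
\[
x^+=x+\omega_i\one_i+\sigma\one .
\]
All points used here lie in $X$. Indeed, a coordinate $i\in J$ never exceeds
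\[
T_i\omega_i+(T+1)\sigma\ \le\ 1-\frac{M_i}T+(T+1)(2\eta+\sigma)\ \le\ 1-\frac1T+\frac{(T+1)(4T+9)}N=1,
\]
and a coordinate outside $J$ never exceeds $(T+1)\sigma\le1$.

Let $j$ be any index that is active before a move. By the choice of $i$, we may apply \eqref{eq:transfer} to the points $x+\omega_j\one_j$ and $x+\omega_i\one_i$, with directions $\one_{i_0}$ and $\one_j$. Together with \eqref{eq:shift}, this gives
\[
h(x^+,\one_j)\ \ge\ h(x+\omega_j\one_j,\one_j)\ \ge\ h(x,\one_j)+M_j/T .
\]
The index $j$ selected in the last move was active before all $T+1$ moves. So the final point has $h(x,\one_j)\ge(T+1)M_j/T>M_j$. This contradicts the bound $u\le M$ on $Y_d(x)$. \qed

\section{Proof of Proposition \ref{prop:net}}

Take $\eta,X,D$ from Lemma~\ref{lem:geo}. We define finite sets $\mathcal T_d$ of \emph{terms}, where each term $\tau$ has a label $x(\tau)\in X$. Let $\mathcal T_0=\{\bot\}$ with $x(\bot)=0$, and
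\[
\mathcal T_{d+1}=\{(\tau_0,\tau_1,j,x):\ \tau_0,\tau_1\in\mathcal T_d,\ j\in\{0,1\},\ x\in X,\ x\ge x(\tau_j)\}.
\]
The label of $(\tau_0,\tau_1,j,x)$ is $x$. The sizes $|\mathcal T_d|$ are nondecreasing and depend only on $n$ and $\epsilon$. Put $K=D/\eta$ and $C=(K+1)^{|\mathcal T_D|^2}$. Obtain $\theta_0$ and $(W,E)$ from Lemma~\ref{lem:color} with this $C$. Repeated entries of the list $E$ are treated as distinct.

\textbf{The network.} Its height is $H=2D$, and it has two kinds of nodes.
\begin{itemize}[leftmargin=*]
\item Layer $2d$ has a \emph{term node} $[\vec e,\tau]$ for each $\vec e\in E^d$ and $\tau\in\mathcal T_d$. For $d=0$ this is the sink.
\item Layer $2d+1$ has a \emph{switch} $\langle\vec e,v,\tau_0,\tau_1\rangle$ for each $\vec e\in E^d$, $v\in W$ and $\tau_0,\tau_1\in\mathcal T_d$.
\end{itemize}
The switch $\langle\vec e,v,\tau_0,\tau_1\rangle$ has two zero-cost branches, each listed twice as an action. Branch $j$ leads to $[\vec e,\tau_j]$. The term node $[(\vec e,e),(\tau_0,\tau_1,j,x)]$ has one action for each entry $v$ of the tuple $e$. That action costs $x-x(\tau_j)\in[0,1]^n$ and leads to $\langle\vec e,v,\tau_0,\tau_1\rangle$. The network has $\mathcal O(|W||E|^D)$ nodes, which is polynomial. Put $\theta=\theta_0^D/|\mathcal T_D|$.

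\textbf{Parts (a) and (c).} Let $\chi:W\to\{0,1\}$ leave no tuple monochromatic. At a switch with vertex $v$, take branch $\chi(v)$. At the term node above, choose $v\in e$ with $\chi(v)=j$. By induction on $d$, the cost from $[\vec e,\tau]$ is $x(\tau)\le\one$. The cost from a switch equals the cost from some term node. This proves (a).

For (c), take any fixed action at a term node and store its bit $j$. At a switch, follow the stored bit. The same induction applies and needs no coloring.

\textbf{Part (b).} Fix $\pi$ and $M$ as in the statement. For $d<D$ and $\vec e\in E^d$, color each $v\in W$ by the array
\[
\Big(\big\lfloor K\cdot\pi(\text{branch }1\mid\langle\vec e,v,\tau_0,\tau_1\rangle)\big\rfloor\Big)_{\tau_0,\tau_1\in\mathcal T_d}.
\]
This uses at most $C$ colors. Call $(e_1,\dots,e_D)\in E^D$ \emph{flat} if each $e_{d+1}$ is monochromatic under the coloring of the prefix $(e_1,\dots,e_d)$. By Lemma~\ref{lem:color}, there are at least $\theta_0^D|E|^D$ flat sequences. Fewer than $\theta|E|^D|\mathcal T_D|=\theta_0^D|E|^D$ sources violate $U^\pi\le M$. So some flat sequence has no violating source. Fix it, and put
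\[
u(\tau)=U^\pi([(e_1,\dots,e_d),\tau])\quad(\tau\in\mathcal T_d),\qquad Y_d(x)=\{u(\tau):\tau\in\mathcal T_d,\ x(\tau)=x\}.
\]
All points of each $Y_D(x)$ are at most $M$. We check the other hypotheses of Lemma~\ref{lem:geo}.

Let $\tau\in\mathcal T_d$ have label $x\le y$. Both branches of a switch with $\tau_0=\tau_1=\tau$ lead to the same node, so $u((\tau,\tau,0,y))=u(\tau)+y-x$. This proves (i). Starting from $\bot$, it also shows that $Y_d(y)$ is nonempty for all $d\ge1$ and $y\in X$.

For (ii), let $\tau_0,\tau_1\in\mathcal T_d$ have labels $x$ and $y$. Consider their four switches with vertices in $e_{d+1}$. The cost vectors of these switches lie on the segment $[u(\tau_0),u(\tau_1)]$. Their branch probabilities differ by at most $1/K$, because $e_{d+1}$ is monochromatic. All cost vectors in the network lie in $[0,D]^n$, so the four vectors are within $D/K=\eta$ of each other. Let $w$ be one of them. The term nodes of $(\tau_0,\tau_1,0,x)$ and $(\tau_0,\tau_1,1,y)$ move to these switches at zero cost. Their cost vectors are therefore within $\eta$ of $w$, and they belong to $Y_{d+1}(x)$ and $Y_{d+1}(y)$ respectively. Lemma~\ref{lem:geo} now gives (b). \qed

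\section{Proof of Lemma \ref{lem:sel}}

The first claim holds because every kernel in $\mathcal P$ respects the nominal supports. For the second, nature leaves the draws nominal. It biases each coin by $\nu$ toward heads if the candidate is in $G$, and toward tails otherwise. By Hoeffding's inequality, the majority in a round goes against the bias with probability at most $\zeta=e^{-2\nu^2F}$.

Let $q_k$ be the probability that the candidate is outside $G$ after round $k$. Then $q_k\le\zeta+(1-p_k)q_{k-1}$, so $q_R\le R\zeta+e^{-\theta R}$. Choose $R$ with $e^{-\theta R}\le\xi/2$, and then an odd $F$ with $R\zeta\le\xi/2$. \qed

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

Apply Proposition~\ref{prop:net} with $\epsilon'=\epsilon/3$, and note that $(1+\epsilon')^2\le1+\epsilon$. Make the sink absorbing with zero cost. Let $\mathcal Z$ be the set of sources.

\textbf{Contamination type.} Use the instance and the constant $b$ of Section~\ref{sec:cont}. Put $\beta=\gamma(1-\delta)$. Take $\delta_0$ and $1-\gamma$ small enough that $\beta^H\ge1/(1+\epsilon')$. Every $\kappa$ can be realized by marking each transition independently with probability $\delta$. An unmarked transition is nominal, and a marked one follows a distribution chosen by nature.

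Take either policy from Proposition~\ref{prop:net}(a) or (c). It pays nothing before the first mark. Between one mark and the next, it pays at most $1$ in each coordinate. So $V_i^\pi\le\sum_{t\ge1}\gamma^t\delta=b$. This proves (a) and (c).

For (b), let $\pi=(\pi_0,\pi_1,\dots)$ be Markov. For $t\ge1$, let $\pi^{(t)}$ be the stationary network policy that uses $\pi_{t+H-h}$ on layer $h$. This is the policy followed by an uninterrupted walk that is at a source at time $t$. Put $M_i^{(t)}=\max_{s\in\mathcal Z}U_i^{\pi^{(t)}}(s)$. By Proposition~\ref{prop:net}(b), $\sum_i1/M_i^{(t)}\le1+\epsilon'$ for every $t$.

To attack cost $i$, nature sends a marked transition into time $t$ to a source that attains $M_i^{(t)}$. Consider the event that this transition is marked and the next $H-1$ are not. It has probability $\delta(1-\delta)^{H-1}$. Given the event, the expected undiscounted cost over times $t,\dots,t+H-1$ is $M_i^{(t)}$. If the event occurs for two values of $t$, the two time intervals are disjoint. Hence
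\[
V_i^\pi\ \ge\ \sum_{t\ge1}\delta(1-\delta)^{H-1}\gamma^{t+H-1}M_i^{(t)}\ \ge\ b\beta^H\sum_{t\ge1}(1-\gamma)\gamma^{t-1}M_i^{(t)} .
\]
The weights $(1-\gamma)\gamma^{t-1}$ sum to $1$ and do not depend on $i$. By convexity of $1/x$,
\[
\sum_i\frac b{V_i^\pi}\le\beta^{-H}(1+\epsilon')\le1+\epsilon .
\]

\textbf{Support-preserving models.} Start the process in a selector with uniform draws and target set $\mathcal Z$. Choose its constants from Lemma~\ref{lem:sel} with parameters $\theta/n$ and $\xi=\epsilon'/4$. Take $\gamma$ so close to $1$ that $(1-\xi)\gamma^{L+H}\ge1/(1+\epsilon')$, and put $b=1$. The rows of the network are point masses, so nature cannot change them. The process crosses the network exactly once, which proves (a) and (c).

Layer $h\ge1$ can be visited only at time $L+H-h$. So a Markov policy $\pi$ acts on the network as a stationary policy, whose cost vectors we denote by $U$. Let $k=\lceil\theta|\mathcal Z|/n\rceil$. Let $G_i$ be a set of $k$ sources with the largest values of $U_i$, and let $M_i$ be the smallest of these values. At most $n(k-1)<\theta|\mathcal Z|$ sources violate $U\le M$. If $\varphi$ is unsatisfiable, Proposition~\ref{prop:net}(b) gives $\sum_i1/M_i\le1+\epsilon'$. By Lemma~\ref{lem:sel}, nature can reach $G_i$ with probability at least $1-\xi$. Thus $V_i^\pi\ge(1-\xi)\gamma^{L+H}M_i\ge M_i/(1+\epsilon')$, and (b) follows. \qed

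\section{Proof of Corollaries \ref{cor:main}, \ref{cor:dual} and \ref{cor:price}}

\textbf{Corollary \ref{cor:main}.} Let $\varsigma=\sum_i1/\alpha_i$. If $\varsigma<1$, run Algorithm~\ref{alg} with the factors $\varsigma\alpha_i$, whose reciprocals sum to $1$. Use the accuracy $\min\{1/\varsigma-1,\epsilon/\alpha_0\}$, with robust value iteration as the solver. Theorem~\ref{thm:alg} gives an $\alpha$-approximation in the stated time.

If $\varsigma>1$, choose $\epsilon\in(0,1)$ with $\varsigma>(1+\epsilon)^3$ and apply Theorem~\ref{thm:hard}. Fix rational budgets $b_i\in(b,(1+\epsilon)b]$ and a rational tolerance in $(0,\epsilon b]$. If $\varphi$ is satisfiable, then Slater's condition holds with a constant margin and $\OPT\le b$. So an $\alpha$-approximation algorithm returns a policy with $V_i^\pi\le(1+\epsilon)\alpha_ib$ for all $i$. If $\varphi$ is unsatisfiable, Theorem~\ref{thm:hard}(b) shows that every stationary policy has $V_i^\pi>(1+\epsilon)^2\alpha_ib$ for some $i$. Run the algorithm up to its time bound, and evaluate its output, if any, to constant accuracy. This decides $\varphi$.

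\textbf{Corollary \ref{cor:dual}.} Let $\hat\pi$ be optimal for $\ell=\sum_i\lambda_ic_i$. By \eqref{eq:sandwich}, for every $\pi$,
\[
\sum_i\lambda_iV_i^{\hat\pi}\le nV_\ell^{\hat\pi}\le nV_\ell^\pi\le n\sum_i\lambda_iV_i^\pi .
\]
For hardness, take $\lambda=\one$ in Theorem~\ref{thm:hard}. The minimum is at most $nb$ in case (a). By the Cauchy--Schwarz inequality, it is at least $n^2b/(1+\epsilon)$ in case (b).

\textbf{Corollary \ref{cor:price}.} If $\sum_i1/\alpha_i\le1$, take a stationary policy that is optimal for $\sum_{i=0}^mc_i/(\alpha_ib_i)$ and apply \eqref{eq:sandwich}. Otherwise choose $\epsilon\in(0,1)$ with $1+\epsilon<\sum_i1/\alpha_i$. Parts (b) and (c) of Theorem~\ref{thm:hard}, applied to any unsatisfiable formula, give a counterexample. \qed

\section{Proof of Theorem \ref{thm:gap}}

Take $(W,E)$ and $\theta_0$ from Lemma~\ref{lem:color} with $C=2$. Choose the selector constants from Lemma~\ref{lem:sel} with parameters $\theta_0/2$ and $\epsilon/2$.

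There are two absorbing states $s_0$ and $s_1$. The reward is the indicator of $s_0$, and the utility is the indicator of $s_1$. The process starts in a selector with uniform draws that has one target state for each entry $e$ of $E$. At that state the agent picks a vertex $v\in e$. It then enters a selector private to $v$, whose targets are $s_0,s_1$ and whose draws are made by the agent. Absorption always occurs at time $2L+1$. Put $g=\gamma^{2L+1}$, and take $\gamma$ so close to $1$ that $g\ge1-\epsilon$.

(a) Let $\chi:W\to\{0,1\}$ leave no tuple monochromatic. In the selector of $v$, always draw $s_{\chi(v)}$. At each $e$, pick a vertex of color $1$ with probability $x/g$, and a vertex of color $0$ otherwise. Under every $\kappa$, the process ends at $s_1$ with probability $x/g$. So the values are $(g-x,x)$.

(b) Fix a Markov policy. Each draw state can be visited at only one time, so its draw probabilities are well defined. Color $v$ by an index $j$ such that its selector draws $s_j$ with probability at least $1/2$ on average over the $R$ rounds. By Lemma~\ref{lem:color}, for some $j$ at least a $\theta_0/2$ fraction of the tuples have all their vertices of color $j$. By Lemma~\ref{lem:sel}, nature can reach one of these tuples with probability at least $1-\epsilon/2$. Whichever vertex the agent then picks, nature can reach $s_j$ with probability at least $1-\epsilon/2$. The selectors have disjoint internal states, so these choices form one kernel in $\mathcal P$. The criterion paid at $s_{1-j}$ therefore has robust value at most $\epsilon$.

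(c) Always drawing $s_0$ gives $(g,0)$, and always drawing $s_1$ gives $(0,g)$. For any $\lambda\ge0$, the Lagrangian values of these two policies, averaged with weights $1-b/g$ and $b/g$, equal $g-b$. So the inner maximum is at least $g-b$. Every policy has $\bar V_r^\pi+\bar V_c^\pi\le g$, so equality holds at $\lambda=1$. \qed

\end{document}
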